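# Minimax Bayesian Optimization When Execution Errors Cause the Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Bayesian optimization in which each requested input is perturbed by an unobserved Gaussian error, and the experiment fails when the perturbed input leaves an unknown feasible region. This mechanism motivates the study of stochastic failures, yet existing guarantees do not cover it, because the error that decides success also biases the surviving observations. We give a no-regret algorithm and matching lower bounds. For the squared exponential kernel, in every dimension, the minimax simple regret is $T^{-1/6+o(1)}$ when the region has a regular boundary and $T^{-1/8+o(1)}$ when it is arbitrary. Both become $T^{-1/4+o(1)}$ if the learner may query far outside the domain, where nearly every experiment fails. Without failures, queries inside the domain give no polynomial rate at all. For Matérn objectives and regular regions, we determine the rate up to constants.

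## 1 INTRODUCTION

Bayesian optimization (BO) is widely used to plan physical experiments, which often fail. Iwazaki et al. [2025] gave the first no-regret algorithm for stochastic failures. In their model, a query at $x$ succeeds with an unknown probability $g(x)$, and a success returns $f(x)$ plus noise. For the squared exponential (SE) kernel, their regret is $T^{-(1-\tau)/2}$ up to logarithms, for any $\tau\in(0,1/2)$. They ask whether failures force a loss in the exponent.

The causes of failure they name include experimental and control errors. In their quasi-crystal example, the realized composition is a Gaussian perturbation of the requested one. Synthesis succeeds when the realized composition lies in a phase region, and the material property also depends on the realized composition. A success is therefore a measurement at an unknown point, selected by an unknown region.

Their confidence bounds do not apply to such measurements. This paper determines whether the best feasible input can still be found, and how fast.

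**Contributions** First, in Sec. 3, we propose stochastic failure-aware moment matching (SF-MM). It removes the selection bias without any smoothness assumption on the feasible region. For regular regions it finds a nearly optimal feasible input, even when the optimum is on the boundary. Second, in Sec. 4, we prove matching lower bounds, which give Table 1. Third, we show that the regret of the best successful query, used by Iwazaki et al. [2025], has minimax order $T^{-1/8-2/d+o(1)}$ under this mechanism. Finally, Sec. 5 treats Matérn kernels.

Table 1: The exponent $\theta$ in the minimax simple regret $T^{-\theta+o(1)}$ for the SE kernel.

| Feasible region | Queries in the domain | Queries anywhere |
|---|---|---|
| Known | $1/6$ | $1/4$ |
| Unknown, regular boundary | $1/6$ | $1/4$ |
| Unknown, arbitrary | $1/8$ | $1/4$ |
| All of $\mathbb R^d$ (no failures) | $0$ | not studied |

**Related Works** Bachoc et al. [2020] and Iwazaki et al. [2023] study deterministic failures. Like Iwazaki et al. [2025], they assume that the objective is evaluated at the requested input. Oliveira et al. [2019] analyze execution errors without failures. Their guarantee concerns the smoothed objective, whose maximizer can differ from that of $f$.

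Statistically, our problem is regression with errors of the type of Berkson [1950], combined with unknown selection. Gaussian deconvolution is usually very slow; for example, convex supports can be recovered only at polylogarithmic rates [Brunel et al., 2021]. Polynomial rates are known for very smooth signals in severely ill-posed linear problems [Gaillac and Gautier, 2022]. Our operator depends on the unknown region, and we show that this changes the exponent.

We borrow several ideas. Galerkin estimation with an estimated operator follows Efromovich and Koltchinskii [2001]. Identifying a threshold set from its moments goes back to Chow [1961]; Diakonikolas and Kane [2019] give a robust version, and Kontonis et al. [2019] match moments under unknown truncation. Moment-matching lower bounds are standard for Gaussian mixtures [Wu and Yang, 2020]. The grid in Theorem 4.3 adapts the polytope approximation of Dudley [1974]. To our knowledge, no regret bound was previously known for our problem.

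## 2 PRELIMINARIES

**Problem Settings** Let $\mathcal X=[-1,1]^d$, and let $f:\mathbb R^d\to\mathbb R$ be the objective. The *feasibility function* $w:\mathbb R^d\to[0,1]$ is measurable and vanishes outside $\mathcal X$. The main example is the indicator of a region.

At step $t$, the learner requests $x_t$, and the hidden input $z_t\sim\mathcal N(x_t,s^2I)$ is realized. The learner sees $c_t\sim\mathrm{Bernoulli}(w(z_t))$. If $c_t=1$, it also sees $y_t=f(z_t)+\epsilon_t$. The scale $s>0$ is known, and $\phi$ denotes the density of $\mathcal N(0,s^2I)$. Thus the success probability is $g=w*\phi$.

Queries are *confined* if $x_t\in\mathcal X$ is required, and *free* otherwise. We put $b=1$ in the first case and $b=1/2$ in the second.

**Regularity Assumptions** Let $k(x,x')=\exp(-|x-x'|^2/(2\ell^2))$, and let $\|\cdot\|_k$ be the norm of its reproducing kernel Hilbert space (RKHS) on $\mathbb R^d$.

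**Assumption 2.1.** Given the past and $(x_t,z_t,c_t)$, the noise $\epsilon_t$ is centered and $\sigma$-sub-Gaussian, where $\sigma>0$.

**Assumption 2.2.** $\|f\|_k\le B$.

**Assumption 2.3.** The learner knows a class $\mathcal W\ni w$, which is one of the following.

- *Arbitrary:* $\mathcal W_{\rm all}=\{w:\int w\ge p\}$, for a fixed $p\in(0,2^d]$.
- *Known:* $\{w\}$, for any fixed $w\in\mathcal W_{\rm all}$.
- *Regular:* $\mathcal W_{\rm reg}$, the indicators of the nonempty sets $S_h=\{z\in\mathcal X:h(z)\ge0\}$. Here $\|h\|_k\le B$, $h\le-\kappa$ on $\partial\mathcal X$, and $|\nabla h|\ge\kappa$ on $\{z\in\mathcal X:|h(z)|\le\kappa\}$. We call such $h$ regular.

We fix $\kappa>0$ small enough that regular functions exist. The maximum of a regular $h$ over $\mathcal X$ is a critical value, so it exceeds $\kappa$, and $S_h$ contains a ball of fixed radius. After decreasing $p$, we may therefore assume $\mathcal W_{\rm reg}\subset\mathcal W_{\rm all}$.

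**The Learner's Goal and Regret** After $T$ steps, the learner recommends $\hat x\in\mathcal X$. For the known and arbitrary classes, the regret is $R_T=\max_{\mathcal X}f-f(\hat x)$. Since $g>0$ everywhere, this comparator is that of Iwazaki et al. [2025]. For the regular class, we require feasibility:

$$R_T=\max_{S_h}f-f(\hat x)\ \text{ if }\hat x\in S_h,\qquad R_T=2B\ \text{ otherwise.}$$

The minimax regret $\mathcal R_T(\mathcal W)$ is the infimum over algorithms of $\sup\mathbb E R_T$, where the supremum is over all instances satisfying Assumptions 2.1–2.3.

**Notation** Positive constants $C,c$ depend only on the fixed problem parameters and may change between occurrences. We take $T$ sufficiently large. We write $\mathcal P_m$ for the polynomials of total degree at most $m$, and $f_m$ for the degree-$m$ Taylor polynomial of $f$ at $0$. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_{C^2}$ are taken over $\mathcal X$.

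**Moment Estimators** Define $\mu_\alpha=\int z^\alpha w\phi$ and $v_\alpha=\int z^\alpha fw\phi$. Then

$$e^{|x|^2/(2s^2)}\,\mathbb E[c_t\mid x_t=x]=\int e^{x\cdot z/s^2}w\phi\,dz=\sum_\alpha\frac{\mu_\alpha x^\alpha}{\alpha!\,s^{2|\alpha|}}.\tag{1}$$

The same identity links $c_ty_t$ (zero on failure) with $v_\alpha$.

Given $\theta\in[1/8,1/4]$, let $m$ be the least positive integer with $m^{m/2}\ge T^\theta$, and put $\rho=m^{-m/2}$. Then

$$m=\Theta(\ln T/\ln\ln T),\qquad C^m=T^{o(1)},\qquad \rho\le T^{-\theta}\le C^m\rho.\tag{2}$$

Let $\Gamma$ be the equispaced grid on $[-m^{1-b},m^{1-b}]^d$ with $4m+1$ points per axis. Query each point $\lfloor T/|\Gamma|\rfloor$ times, and let $\bar c(x)$ be the average label at $x$. Interpolate $e^{|x|^2/(2s^2)}\bar c(x)$ by a polynomial $\hat G$ of degree at most $4m$ in each variable. Set $\hat\mu_\alpha=s^{2|\alpha|}\partial^\alpha\hat G(0)$. Define $\hat v_\alpha$ in the same way from the averages of $c_ty_t$.

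**Lemma 2.4 (Confidence bounds).** *Suppose Assumption 2.1 holds and $\|f\|_\infty\le B$. With probability at least $1-1/T$, for all $|\alpha|\le2m$,*

$$|\hat\mu_\alpha-\mu_\alpha|+|\hat v_\alpha-v_\alpha|\le C^m m^{b|\alpha|}T^{-1/2}.$$

## 3 MOMENT-MATCHING STRATEGY UNDER EXECUTION ERRORS

**Drawback of Regression on Successes** A model fitted to the successful pairs $(x_t,y_t)$ estimates $(fw)*\phi/(w*\phi)$, rather than $f$. For example, let $d=1$, and let $w$ indicate an interval on which $f$ is strictly increasing. The regression function has derivative $\mathrm{Cov}(f(z_t),z_t\mid x_t=x,c_t=1)/s^2>0$. Its maximizer is the right end of $\mathcal X$, wherever the feasible interval ends.

**Warmup: Algorithm with a Given Feasibility Function** Given $\hat w\in\mathcal W_{\rm all}$, define $\hat f\in\mathcal P_m$ by the positive definite linear system

$$\int z^\alpha\hat f\,\hat w\phi=\hat v_\alpha\qquad(|\alpha|\le m).\tag{3}$$

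**Lemma 3.1.** *Under Assumption 2.2 and on the event of Lemma 2.4,*

$$\|\hat f-f\|_{C^2}\le C^m\big(\rho+\rho^{-2b}T^{-1/2}+D\big),\qquad D=\max_{|\alpha|\le m}\Big|\int z^\alpha f_m(w-\hat w)\phi\Big|.$$

If $w$ is known, then $D=0$, and the other terms balance at $\theta=1/(2+4b)$.

**Proposed Algorithm: SF-MM** The term $D$ involves only moments of order at most $2m$. It therefore suffices to find any $\hat w$ with nearly the right moments, even one that is far from $w$.

**Algorithm 1** SF-MM

**Require:** Class $\mathcal W$, exponent $\theta$, slack $\beta\in(0,\theta)$.

1. Query $\Gamma$ and compute $\hat\mu_\alpha,\hat v_\alpha$.
2. Choose $\hat w\in\mathcal W$ minimizing $\max_{|\alpha|\le2m}m^{-b|\alpha|}|\int z^\alpha\hat w\phi-\hat\mu_\alpha|$ to within $T^{-1/2}$.
3. Solve (3) for $\hat f$.
4. For the known or arbitrary class, return a maximizer of $\hat f$ on $\mathcal X$.
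5. For the regular class, write $\hat w=1_{S_{\hat h}}$ with $\hat h$ regular. Return a maximizer of $\hat f$ on $\{z\in\mathcal X:\hat h(z)\ge2T^{-\theta+\beta}\}$.

Approximate minimizers can be chosen measurably from a countable dense subset.

**Theorem 3.2 (Regret upper bound).** *Suppose Assumptions 2.1–2.3 hold. Set*

$$\theta=\frac1{2+4b}\ \text{ for the known and regular classes},\qquad\theta=\frac1{8b}\ \text{ for the arbitrary class}.\tag{4}$$

*For every $\beta\in(0,\theta)$ and all sufficiently large $T$, with probability at least $1-1/T$, SF-MM satisfies*

$$\|\hat f-f\|_{C^2}\le C^mT^{-\theta},\qquad R_T\le CT^{-\theta+\beta}.$$

The proofs are in Appendix B. For regular regions, we also show that the region is recovered to accuracy $T^{-\theta+o(1)}$. This is why not knowing it costs nothing in the exponent.

## 4 MATCHING LOWER BOUNDS

**Theorem 4.1 (Minimax regret).** *For each class in Assumption 2.3, and for both confined and free queries,*

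$$\mathcal R_T(\mathcal W)=T^{-\theta+o(1)},$$

*with $\theta$ given by (4). For the arbitrary class with confined queries, the lower bound requires $p\le p_0(d,s)$. All lower bounds hold even if the noise is known to be independent $\mathcal N(0,\sigma^2)$.*

The exponent $1/8$ comes from aliasing. An undetectable oscillation of $w$ at frequency $2m$ shifts the apparent phase of a component of $f$ at frequency $m$.

The confined lower bounds hold, with the same proof, for any fixed bounded query set. An algorithm that keeps its success probability above a fixed threshold is therefore polynomially worse than SF-MM with free queries, almost all of whose queries fail.

**Comparison with the Failure-Free Problem** Failures also help in another way: a success certifies that the hidden input lies in a bounded set.

**Proposition 4.2.** *If $w\equiv1$ on $\mathbb R^d$ and queries are confined, the minimax value of $\mathbb E[\max_{\mathcal X}f-f(\hat x)]$ is at least $\exp(-C\ln T/\ln\ln T)$.*

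**Regret of the Best Successful Query** Following Iwazaki et al. [2025], let $r_T=\max_{\mathcal X}f-\max_{t\le T:\,c_t=1}f(x_t)$. We set $r_T=2B$ if nothing succeeds.

**Theorem 4.3.** *For confined queries and the arbitrary class with $p\le p_0(d,s)$, the minimax value of $\mathbb E r_T$ is $T^{-1/8-2/d+o(1)}$.*

Thus, under execution errors, the rate $T^{-1/2}$ is unattainable for $r_T$ when $d\ge6$. When $d\ge16$, so is $T^{-(1-\tau)/2}$ for every $\tau<1/2$. The proofs are in Appendix C.

**Limitations of Our Analysis** The $o(1)$ terms decay slowly, and we make no claim about small budgets. The error scale must be known, and step 2 is nonconvex for the regular class. The lower bounds in Proposition 4.2 and Theorems 4.3 and 5.1 use two-valued observations, which Assumption 2.1 allows. Our lower bounds do not apply to the model in which inputs are executed exactly.

## 5 MINIMAX REGRET FOR MATÉRN RKHS

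With finite smoothness, vanishing regret is still possible, but a polynomial rate is not.

**Theorem 5.1.** *In Assumption 2.2, replace $k$ by a Matérn kernel of smoothness $\nu>0$, and leave $\mathcal W_{\rm reg}$ unchanged. For both confined and free queries,*

$$\mathcal R_T(\mathcal W_{\rm reg})=\Theta\big((\ln\ln T/\ln T)^\nu\big).$$

The proof is in Appendix D.

## 6 CONCLUSIONS

We determined the minimax exponents of BO when a hidden Gaussian execution error governs both failure and outcome. The resulting selection bias can be removed at a polynomial rate for SE objectives. The exponent depends on the regularity of the feasible region and on whether the learner may query where failure is nearly certain.

## A PRELIMINARIES FOR PROOFS

Let $|q|_1$ be the sum of the absolute coefficients of a polynomial $q$.

**Lemma A.1.** *(i) If $q$ has degree at most $N$ in each variable, then $|q|_1\le(2e)^{dN}\max|q|$, with the maximum over $\{-1+2i/N:0\le i\le N\}^d$.*

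*(ii) If $q\in\mathcal P_m$ and $w\in\mathcal W_{\rm all}$, then $\|q\|_\infty^2\le C^m\int q^2w\phi$.*

*Proof.* (i) The $i$th univariate Lagrange polynomial has coefficient norm at most $N^N/(i!(N-i)!)$. These bounds sum to $(2N)^N/N!\le(2e)^N$. Take tensor products.

(ii) Brudnyi and Ganzburg [1973] prove that

$$\|q\|_\infty\le\big(4d\operatorname{vol}\mathcal X/\operatorname{vol}E\big)^m\sup_E|q|$$

for measurable $E\subset\mathcal X$. Hence $|q|\ge C^{-m}\|q\|_\infty$ outside a subset of $\mathcal X$ of volume at most $p/2$. On the remaining set, $w$ has integral at least $p/2$, and $\phi\ge c$. □

**Lemma A.2.** *Let $m$ be large and $\rho=m^{-m/2}$.*

*(i) If $\|f\|_k\le B$, its derivatives of each order are uniformly bounded. Its Taylor coefficients satisfy $\sum_{|\alpha|=j}|f_\alpha|\le C^mm^{-j/2}$ for $j\le m$, and $\|f-f_m\|_{C^2}\le C^m\rho$.*

*(ii) If $F\in\mathcal P_{m+2}$ and $\|F\|_\infty\le3d$, there is $\tilde F$ with $\|\tilde F\|_k\le C^m/\rho$ and $\|\tilde F-F\|_\infty\le C^m\rho^{20}$.*

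*Proof.* (i) The reproducing property gives $|\partial^\alpha f|\le B(\sqrt2/\ell)^{|\alpha|}\sqrt{\alpha!}$. For $|\alpha|=j$ we have $\alpha!\ge j!/d^j$ and $j!\ge m^je^{-m}$. Thus, for every $j$,

$$\sum_{|\alpha|=j}|f_\alpha|\le Be^{m/2}(C/\sqrt m)^j.$$

To bound the remainder, multiply by $j^2$ and sum over $j>m$.

(ii) Put $u=|z|^2/(2\ell^2)$ and $\tilde F=Fe^{-u}\sum_{j\le10m}u^j/j!$. On $\mathcal X$, the error is at most $3d\,u^{10m+1}/(10m+1)!\le C^m\rho^{20}$.

By Steinwart et al. [2006], $\|z^\alpha e^{-u}\|_k=\ell^{|\alpha|}\sqrt{\alpha!}$. Lemma A.1(i) gives $|F|_1\le C^m$. The $j$th summand therefore has norm at most

$$C^m\sqrt{(m+2+2j)!}\,/j!\le C^m\sqrt{(m+2)!}\le C^m/\rho,$$

where we used $(m+2+2j)!\le3^{m+2+2j}(m+2)!\,j!^2$. □

**Lemma A.3.** *Let $h,h'$ be regular and $V=\operatorname{vol}(S_h\triangle S_{h'})$.*

*(i) $V^2\le C\int_{S_h\triangle S_{h'}}|h|$.*

*(ii) For each integer $n\ge1$ there are constants $C_n,V_0>0$ such that, if $V\le V_0$ and $C_nV^{n/(n+d)}<\eta\le\kappa/2$, then $\{z\in\mathcal X:h'(z)>\eta\}\subset S_h$.*

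*Proof.* Each $z_0\in\mathcal X$ with $|h(z_0)|\le\kappa/2$ is the center of a ball in $\mathcal X$, of fixed radius, on which one partial derivative of $h$ has absolute value at least $\kappa/(2\sqrt d)$.

(i) Boundedly many such balls cover these points. Fubini's theorem gives $\operatorname{vol}\{z\in\mathcal X:|h|\le t\}\le Ct$ for $t\le\kappa/2$, and hence for all $t>0$. Thus $V\le Ct+t^{-1}\int_{S_h\triangle S_{h'}}|h|$. Take $t=V/(2C)$.

(ii) Suppose $h(z_0)=0$. After permuting coordinates, the zero set near $z_0=(u_0,\zeta(u_0))$ is a graph $z_d=\zeta(u)$ over a ball of fixed radius $r_1$. The function $\psi(u)=h'(u,\zeta(u))$ has uniformly bounded derivatives of each order.

On the vertical line through $u$, the function $h$ changes sign at $\zeta(u)$, while $h'$ keeps its sign within distance $c|\psi(u)|$. Therefore $\int|\psi|\le CV$. Taylor's theorem and equivalence of norms on polynomials of degree below $n$ give

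$$|\psi(u_0)|\le C_n(r^{1-d}V+r^n)\qquad(0<r\le r_1).$$

Choosing $r$ proportional to $V^{1/(n+d)}$ shows that $|h'|\le C_nV^{n/(n+d)}<\eta$ on the zero set of $h$ in $\mathcal X$. For $d=1$, the line argument gives this directly.

Let $U$ be a connected component of $\{z\in\mathcal X:h'>\eta\}$. It contains no zero of $h$, so either $U\subset S_h$ or $U\subset S_{h'}\setminus S_h$. The maximum of $h'$ over $U$ is a critical value and so exceeds $\kappa$. Hence $U$ contains a ball of fixed radius. This excludes the second case when $V_0$ is small. □

## B PROOFS OF SECTIONS 2 AND 3

### B.1 Proof of Lemma 2.4

Put $L=m^{1-b}\le\sqrt m$ and $N=4m$. For $u\in\mathcal X$, let $G(u)=\int e^{Lu\cdot z/s^2}w\phi\,dz$. Its degree-$N$ Taylor polynomial $G_N$ satisfies

$$\|G-G_N\|_\infty\le e^{dL/s^2}\frac{(dL/s^2)^{N+1}}{(N+1)!}\le C^m\rho^4\le C^mT^{-1/2}.$$

After centering, $c_t$ and $c_ty_t$ are sub-Gaussian martingale differences with constant parameter. Moreover, $|\Gamma|$, $\ln T$ and $\max_\Gamma e^{|x|^2/(2s^2)}$ are all at most $C^m$. By (1) and a union bound, with probability at least $1-1/(2T)$,

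$$|\hat G(Lu)-G_N(u)|\le C^mT^{-1/2}\qquad\text{whenever }Lu\in\Gamma.$$

Lemma A.1(i) extends this bound to the coefficients. The coefficient of $u^\alpha$ in the difference is $(L/s^2)^{|\alpha|}(\hat\mu_\alpha-\mu_\alpha)/\alpha!$. Since $\alpha!\le(2m)^{|\alpha|}$, the claim for $\hat\mu_\alpha$ follows. Replace $w$ by $fw$ for $\hat v_\alpha$. □

### B.2 Proof of Lemma 3.1

Let $q=\hat f-f_m$. For $|\alpha|\le m$, (3) gives

$$\int z^\alpha q\hat w\phi=(\hat v_\alpha-v_\alpha)+\int z^\alpha(f-f_m)w\phi+\int z^\alpha f_m(w-\hat w)\phi.$$

Its absolute value is at most $E=C^m(\rho^{-2b}T^{-1/2}+\rho)+D$. By Lemma A.1,

$$\|q\|_\infty^2\le C^m\int q^2\hat w\phi\le C^m|q|_1E\le C^m\|q\|_\infty E.$$

Hence $\|q\|_{C^2}\le Cm^2|q|_1\le C^mE$. Lemma A.2(i) finishes the proof. □

### B.3 Proof of Theorem 3.2

Work on the event of Lemma 2.4. The true $w$ is a candidate in step 2, so

$$\Big|\int z^\alpha(w-\hat w)\phi\Big|\le C^mm^{b|\alpha|}T^{-1/2}\qquad(|\alpha|\le2m).\tag{5}$$

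In all cases, (2) and (4) give $T^{-1/2}\le C^m\rho^{1+2b}$. By Lemma 3.1, the estimation bound follows once we show $D\le C^m\rho$. For the known class, $D=0$.

*Arbitrary class.* Here $T^{-1/2}\le C^m\rho^{4b}$. By (5), Lemma A.2(i) and $b\ge1/2$,

$$D\le C^m\sum_{j\le m}m^{-j/2}m^{b(m+j)}T^{-1/2}\le C^m\rho^{1-4b}T^{-1/2}\le C^m\rho.$$

For these two classes, $R_T\le2\|\hat f-f\|_\infty$.

*Regular class.* Let $V=\int|w-\hat w|$. Pointwise, $h(w-\hat w)=|h||w-\hat w|$. Split $h=(h-h_m)+h_m$, and apply Lemma A.3(i), Lemma A.2(i) and (5):

$$V^2\le C\int h(w-\hat w)\phi\le C^m\big(\rho V+\rho^{1-2b}T^{-1/2}\big)\le C^m(\rho V+\rho^2).$$

Therefore

$$V\le C^m\rho,\tag{6}$$

and $D\le C^mV\le C^m\rho$.

Let $\eta=T^{-\theta+\beta}$, and fix $n$ with $\theta n/(n+d)>\theta-\beta$. For large $T$, Lemma A.3(ii) gives, within $\mathcal X$,

$$\{\hat h>\eta\}\subset S_h,\qquad\{h>\eta\}\subset S_{\hat h}.$$

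In particular, $\hat x\in S_h$.

Start at a maximizer $z^*$ of $f$ on $S_h$, and follow the gradient of $h$ until $h\ge2\eta$. The point reached lies in $S_{\hat h}$. From there, follow the gradient of $\hat h$ until $\hat h\ge2\eta$. By regularity, each path stays in $\mathcal X$ and has length at most $2\eta/\kappa$. The endpoint $z'$ is a candidate in step 5, so

$$R_T\le f(z^*)-f(z')+2\sup_{S_h}|\hat f-f|,\qquad|z'-z^*|\le4\eta/\kappa.\tag{7}$$

Since $f$ is Lipschitz, $R_T\le C\eta$. □

## C PROOFS OF SECTION 4

### C.1 Divergence Bounds

By *binary noise* we mean $y_t\in\{-\sigma,\sigma\}$ with conditional mean $f(z_t)$. When $|f|\le\sigma$, it satisfies Assumption 2.1 by Hoeffding's lemma.

**Lemma C.1.** *Let $w,w'\in\mathcal W_{\rm all}$ with $w\le Cw'$, and let $\|f\|_\infty,\|f'\|_\infty\le a\le\sigma/2$. Put $g'=w'*\phi$, $\Delta_j=f^jw-f'^jw'$, and*

$$\chi_j=\sup_x\frac1{g'(x)}\Big(\int\Delta_j(z)\phi(z-x)\,dz\Big)^2,$$

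*with the supremum over admissible queries.*

*(i) The KL divergence between the outcomes of one query under $(f,w)$ and $(f',w')$ is at most $C(\chi_0+\chi_1)$ for binary noise. It is at most $C(\chi_0+\dots+\chi_3+a^8)$ for Gaussian noise.*

*(ii) If $\int q\Delta_j\phi=0$ for all polynomials of degree below $K$, then $\chi_j\le C^{K+1}a^{2j}K^{-2bK}$, where $0^0=1$.*

*Proof.* (i) We bound KL by the $\chi^2$ divergence. Since $1-g'\ge c$, the failure outcome contributes at most $C\chi_0$. With binary noise, the other outcomes have probabilities $\frac12\int(1\pm f'/\sigma)w'\phi(z-x)\,dz\ge g'(x)/4$. This gives the first bound.

For Gaussian noise, rescale to $\sigma=1$, and let $\varphi$ be the standard normal density. A success with value $y$ has density

$$P(y)=\varphi(y)\int e^{yf-f^2/2}w\,\phi(z-x)\,dz.$$

The corresponding $P'$ satisfies $P'(y)\ge\varphi(y)e^{-|y|-1}g'(x)$. Expanding to third order in the value of $f$ gives

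$$|P-P'|(y)\le C\varphi(y)e^{|y|}\Big(\sum_{j\le3}\Big|\int\Delta_j\phi(z-x)\,dz\Big|+a^4g'(x)\Big).$$

Now integrate $(P-P')^2/P'$.

(ii) Put $r=\sqrt d\,|x|/s^2$. Then $g'(x)\ge ce^{-|x|^2/(2s^2)-r}$. Subtracting the Taylor polynomial of $e^{x\cdot z/s^2}$ of degree $K-1$ gives

$$\Big|\int\Delta_j\phi(z-x)\,dz\Big|\le2a^je^{-|x|^2/(2s^2)+r}r^K/K!.$$

The ratio defining $\chi_j$ is thus at most $C^{K+1}a^{2j}K^{-2K}\cdot|x|^{2K}e^{-|x|^2/(4s^2)}$. The last factor is at most $C^K$ on a fixed bounded set, and at most $(CK)^K$ on $\mathbb R^d$. □

For an adaptive algorithm, the chain rule multiplies the one-query KL bound by $T$. If the product tends to zero, so does the total variation distance between the transcripts. If, in addition, the two regrets sum to at least $\delta$ for every $\hat x$, one instance has expected regret at least $\delta/4$.

**Reduction to polynomial objectives.** For the lower bounds in Theorems 4.1 and 4.3, fix any $\theta'>\theta$. Let $m$ be the least positive multiple of four with $\rho=m^{-m/2}\le T^{-\theta'}$. Then

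$$\rho=T^{-\theta'+o(1)},\qquad C^m=T^{o(1)},\qquad TC^m\rho^{1/\theta}\to0.\tag{8}$$

We use objectives $aF$, where $F\in\mathcal P_{m+2}$, $\|F\|_\infty\le3d$, and $a=A^{-m}\rho$. For a large constant $A$, Lemma A.2(ii) provides $a\tilde F$ of RKHS norm at most $B$.

Since $\rho^{20}\le T^{-5/2}$, this replacement changes the transcript law by $o(1)$ in total variation. It changes regrets by at most $aT^{-5/2+o(1)}$. Both errors are negligible below, so we work with $aF$.

### C.2 Proof of Theorem 4.1

The upper bounds follow from Theorem 3.2 and $R_T\le2B$. For the lower bounds, it suffices to prove regret at least $aC^{-m}$ and then let $\theta'\downarrow\theta$.

*A fixed feasibility function.* Fix $w$. Choose $F\in\mathcal P_m$ orthogonal to $\mathcal P_{m-1}$ in $L^2(w\phi)$, with $\|F\|_\infty=1$. Compare $(aF,w)$ with $(-aF,w)$.

Here $\chi_0=\chi_2=0$, $\chi_1\le C^ma^2\rho^{4b}$, and $\chi_3\le Ca^6$. The one-query divergence is at most $C^m\rho^{2+4b}$, so (8) applies with $\theta=1/(2+4b)$.

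Since $\int Fw\phi=0$, the polynomial takes both signs on $\{w>0\}$. By Lemma A.1(ii), its oscillation there is at least $C^{-m}$. The two regrets therefore sum to at least $aC^{-m}$ under either definition of $R_T$. This proves every lower bound except the exponent $1/8$.

*Arbitrary class with confined queries.* Write $z_1=\cos\vartheta$, $\lambda=\frac12\sin\vartheta$ and $\omega=m\vartheta$. Define

$$F_\pm=\cos\omega\mp\tfrac\lambda2\sin\omega,\qquad W_\pm=1\pm\lambda\sin2\omega,\qquad w_\pm=c_0\sqrt{1-z_1^2}\;W_\pm/\phi\ \text{ on }\mathcal X.$$

The $F_\pm$ are polynomials in $z_1$ of degree $m+1$. With $c_0=\frac12\min_{\mathcal X}\phi$, we have $0\le w_\pm\le1$, $w_+\le3w_-$ and $\int w_\pm\ge p_0(d,s)$. Compare the instances $(aF_\pm,w_\pm)$.

Treat $\lambda$ and $\omega$ as separate variables. Then $H_j=F_+^jW_+-F_-^jW_-$ is odd in $\omega$. Direct calculation gives

$$H_0=2\lambda\sin2\omega,\qquad H_1=-\lambda\sin\omega+2\lambda\sin2\omega\cos\omega=\lambda\sin3\omega.$$

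The function $H_2$ is $\pi$-periodic, so it is a combination of $\sin2\omega$ and $\sin4\omega$. The function $H_3$ is a combination of $\sin\omega$, $\sin3\omega$ and $\sin5\omega$. All coefficients are polynomials in $\lambda$ of degree at most four.

The measure $\sqrt{1-z_1^2}\,dz_1$ becomes $\sin^2\vartheta\,d\vartheta$. As a function of $\vartheta$, $H_j\sin^2\vartheta$ is an even trigonometric polynomial. Its frequencies are at least $2m-6$ for $j\le2$, and at least $m-6$ for $j=3$. Lemma C.1(ii), with these values of $K$, gives

$$\chi_0+\chi_1+\chi_2\le C^m\rho^8,\qquad\chi_3\le C^ma^6\rho^4.$$

The one-query divergence is at most $C^m\rho^8$, so (8) applies with $\theta=1/8$.

Choose $\vartheta\in[\pi/6,5\pi/6]$ with $(\cos\omega,\mp\sin\omega)=(8,1)/\sqrt{65}$. This shows $\max F_\pm\ge\sqrt{65}/8>1$, whereas $F_++F_-\le2$ everywhere. The two regrets therefore sum to at least $ca$. □

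The last bound also holds for indicator functions. On each cell of a sufficiently fine grid, replace $w_\pm$ by the indicator of a sub-box of equal mass. By uniform continuity, every one-query law changes by an arbitrarily small amount.

### C.3 Proof of Proposition 4.2

Let $m$ be the least positive odd integer with $\rho=m^{-m/2}\le1/T$. Put $s_0^{-2}=\ell^{-2}+s^{-2}$, and let

$$F(z)=e^{-|z|^2/(2\ell^2)}\mathrm{He}_m(z_1/s_0)/\sqrt{m!},$$

where $\mathrm{He}_m$ is the probabilists' Hermite polynomial. Its coefficient of degree $m-2j$ has modulus $m!/(2^jj!(m-2j)!)$. The norm formula in Lemma A.2 and the bound $m!\le3^mj!^2(m-2j)!$ give $\|F\|_k\le C^m$.

For standard normal $Z$, we have $\mathbb E[\mathrm{He}_m(Z)e^{uZ}]=u^me^{u^2/2}$. Hence $\|F*\phi\|_\infty\le C^m\rho$.

On the other hand, $F(0)=0$, and the polynomial factor of $F$ has linear coefficient of modulus $m!!/(s_0\sqrt{m!})\ge1/s_0$. By Lemma A.1(i), the oscillation of $F$ on $\mathcal X$ is at least $C^{-m}$.

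Use the objectives $\pm A^{-m}F$, with $A$ large enough that their norms are at most $\min\{B,\sigma/2\}$. With binary noise, an observation has mean $\pm A^{-m}(F*\phi)(x_t)$. The total divergence is at most $TC^m\rho^2\to0$. The minimax regret is therefore at least $C^{-m}$, and $m=O(\ln T/\ln\ln T)$. □

### C.4 Proof of Theorem 4.3

*Upper bound.* Run SF-MM for $\lfloor T/2\rfloor$ steps, and put $\eta=T^{-1/8+\beta}$. With probability $1-O(1/T)$, the gradient and Hessian of $e=f-\hat f$ have norm at most $\eta$ on $\mathcal X$.

Take a grid in $[-2,2]^d$ with at most $T/(2\lceil\ln^2T\rceil)$ points and covering radius $\delta=T^{-1/d+o(1)}$. For each grid point $v$, make $\lceil\ln^2T\rceil$ queries at

$$x(v)\in\arg\max_{x\in\mathcal X}\{\hat f(x)-\eta|x-v|^2\}.$$

Let $x^*$ maximize $f$ on $\mathcal X$, and let $v^*=x^*+\nabla e(x^*)/(2\eta)$. Choose a grid point $v$ within $\delta$ of $v^*$, and put $u=x(v)-x^*$. The definition of $x(v)$ and Taylor's theorem give

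$$\hat f(x(v))-\hat f(x^*)\ge\eta|u|^2+2\eta u\cdot(x^*-v),$$
$$e(x(v))-e(x^*)\ge2\eta u\cdot(v^*-x^*)-\eta|u|^2/2.$$

Adding these yields $f(x^*)-f(x(v))\le2\eta\delta^2$. Since $g\ge c$ on $\mathcal X$, some query at $x(v)$ succeeds with probability at least $1-T^{-3}$.

The confidence level $1-1/T$ in Lemma 2.4 can be replaced by $1-T^{-3}$ by changing only $C$. With that level, $\mathbb E r_T\le T^{-1/8-2/d+\beta+o(1)}$ for every $\beta>0$.

*Lower bound.* Use (8) with $\theta=1/8$. We construct a continuum of indistinguishable instances whose maximizers move with the parameter.

In one variable, let $\mathsf T_m$ be the Chebyshev polynomial. For $|\lambda|\le1$, define

$$G=z\mathsf T_m,\qquad F_\lambda=(1-z^2)\mathsf T_m+\lambda G,\qquad\Lambda(q)=\int_{-1}^1q\sqrt{1-z^2}\,dz.$$

Then $\Lambda(Gq)=0$ whenever $\deg q<m-3$. Let $Q_\lambda q$ be the quotient in the polynomial division of $q$ by $F_\lambda$, and put $D_\lambda(q)=-\lambda\Lambda(GQ_\lambda q)$. It follows that

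$$D_\lambda(q)=0\ \text{ if }\deg q<2m-1,\qquad(\Lambda+D_\lambda)(F_\lambda q)=\Lambda(F_0q)\ \text{ for all }q.\tag{9}$$

Let $u_i$ be the Chebyshev polynomials of the second kind, orthonormal for $\Lambda$. Put $W_\lambda=1+\sum_{i\le4m}D_\lambda(u_i)u_i$. Then $\Lambda(W_\lambda q)=(\Lambda+D_\lambda)(q)$ for $\deg q\le4m$.

For complex $|\zeta|\ge3$, we have $|F_\lambda(\zeta)|\ge1$. Hence, for $|z|\le1$,

$$Q_\lambda q(z)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=3}\frac{q(\zeta)}{F_\lambda(\zeta)(\zeta-z)}\,d\zeta.$$

Since $|u_i(\zeta)|\le7^i$ for $|\zeta|\le3$, we obtain $|W_\lambda-1|\le C^m|\lambda|$ on $[-1,1]$. Choose $\lambda_0=A_1^{-m}$, with a constant $A_1\ge2$ large enough that this is at most $1/2$ for $|\lambda|\le\lambda_0$.

For $\boldsymbol\lambda\in[-\lambda_0,\lambda_0]^d$, define on $\mathcal X$

$$f_{\boldsymbol\lambda}=a\sum_iF_{\lambda_i}(z_i),\qquad w_{\boldsymbol\lambda}=\frac{2^{-d}\min_{\mathcal X}\phi}{\phi(z)}\prod_iW_{\lambda_i}(z_i)\sqrt{1-z_i^2}.$$

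These feasibility functions belong to $\mathcal W_{\rm all}$ when $p\le p_0(d,s)$. By (9), the moments of $w_{\boldsymbol\lambda}\phi$ and $f_{\boldsymbol\lambda}w_{\boldsymbol\lambda}\phi$ of order below $2m-1$ do not depend on $\boldsymbol\lambda$. With binary noise, Lemma C.1 and (8) show that every transcript law is uniformly within $o(1)$ of the law at $\boldsymbol\lambda=0$.

Fix $z\in[-1,1]$ and $0<\eta\le\lambda_0$, and suppose $F_\lambda(z)\ge\max_{[-1,1]}F_\lambda-\eta$. Since $F_\lambda(0)=1$ and $|F_\lambda(z)|\le1-z^2+\lambda_0$, we have $z^2\le2\lambda_0$. Thus $G'(z)\ge1-2m^2|z|\ge1/2$.

By Markov's inequality for polynomials, $K=Cm^4$ bounds both $2|F_\lambda'|$ and $|F_\lambda''|$ on $[-1,1]$. Moving from $z$ to $z+F_\lambda'(z)/K$ stays in this interval and gains at least $F_\lambda'(z)^2/(2K)$. Therefore

$$|F_0'(z)+\lambda G'(z)|\le\sqrt{2K\eta}.$$

For uniform $\lambda\in[-\lambda_0,\lambda_0]$, a fixed $z$ is consequently $\eta$-optimal with probability at most $2\sqrt{2K\eta}/\lambda_0$. Choose $\eta=\lambda_0^2(4T)^{-2/d}/(8K)$. For uniform $\boldsymbol\lambda$, any fixed $x\in\mathcal X$ is then $a\eta$-optimal for $f_{\boldsymbol\lambda}$ with probability at most $1/(4T)$, since each coordinate must be $\eta$-optimal.

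Queries generated under the reference law are independent of $\boldsymbol\lambda$. They include an $a\eta$-optimal point with probability at most $1/4$. Under the true law, this probability is at most $1/4+o(1)$. Some instance therefore has

$$\mathbb E r_T\ge a\eta/2=T^{-\theta'-2/d+o(1)}.$$

Let $\theta'\downarrow1/8$. □

## D PROOF OF THEOREM 5.1

Put $r=\nu+d/2$. The Matérn RKHS is $H^r(\mathbb R^d)$ with an equivalent norm [Wendland, 2005]. Every $u\in H^r$ has an approximant $q\in\mathcal P_m$ with $\|u-q\|_{L^2(\mathcal X)}\le Cm^{-r}\|u\|_{H^r}$ [Canuto and Quarteroni, 1982].

*Upper bound.* Run SF-MM with $b=1$, $\theta=1/6$ and $\beta=1/12$. In step 3, instead choose $\hat f$ in the Matérn ball of radius $B$ to minimize the largest residual in (3), to within $\rho$.

Lemma 2.4 and (6) used only the boundedness of $f$. The true $f$ therefore has residual at most $C^m\rho$. Hence $e=\hat f-f$ satisfies $|\int_{S_h}z^\alpha e\phi|\le C^m\rho$ for $|\alpha|\le m$.

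Let $q$ approximate $e$ as above. Its $L^2(\mathcal X)$ norm is bounded, so $|q|_1\le C^m$ by Lemma A.1. Consequently,

$$\int_{S_h}e^2\phi\le C^m\rho+Cm^{-r}\|e\|_{L^2(S_h)},\qquad\text{so}\qquad\|e\|_{L^2(S_h)}\le Cm^{-r}.$$

Fix $z_0\in S_h$, and let $Q$ be the cube of side $1/m$ centered at $z_0$. If $h(z_0)>\kappa/2$, then $Q\subset S_h$. Otherwise, $h$ increases along a fixed cone of directions around $\nabla h(z_0)$. In both cases, $\operatorname{vol}(Q\cap S_h)\ge c\operatorname{vol}Q$.

Split the Fourier transform of $e$ at frequency $m$. By Cauchy–Schwarz, the high-frequency part is bounded by $Cm^{-\nu}$. The derivatives of order $n=\lfloor\nu\rfloor+1$ of the low-frequency part are bounded by $Cm^{n-\nu}$. Thus some $q_0\in\mathcal P_{n-1}$ satisfies $|e-q_0|\le Cm^{-\nu}$ on $Q$. Lemma A.1(ii), rescaled to $Q$, gives

$$\sup_Q|q_0|\le Cm^{d/2}\|q_0\|_{L^2(Q\cap S_h)}\le Cm^{-\nu}.$$

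Therefore $\sup_{S_h}|e|\le Cm^{-\nu}$. Since $f$ is Hölder continuous, the other term in (7) is polynomially small in $T$. By (2), the upper bound follows.

*Lower bound.* Fix a regular $h$, and let $m$ be the least positive integer with $\rho=m^{-m/2}\le1/T$. Place $M\ge2\dim\mathcal P_m$ disjoint balls of radius $c/m$ in $S_h$. On them, place rescaled copies $\psi_i$ of a fixed smooth bump of height one.

The vectors $u\in\mathbb R^M$ for which $F=\sum_iu_i\psi_i$ is orthogonal to $\mathcal P_m$ in $L^2(\phi)$ form a subspace of dimension at least $M/2$. Its orthogonal projector has a diagonal entry of at least $1/2$. The subspace therefore contains a unit vector with a coordinate of at least $1/\sqrt2$.

For this vector, $F$ has oscillation at least $1/\sqrt2$ on $S_h$. Disjointness of the supports gives $\|F\|_{H^n}\le C_nm^{n-d/2}$ for integers $n\ge0$. Interpolation gives $\|F\|_{H^r}\le Cm^\nu$.

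The objectives $\pm cm^{-\nu}F$ are thus admissible. With binary noise and free queries, Lemma C.1 bounds their total divergence by $TC^m\rho^2\to0$. Their regrets sum to at least $cm^{-\nu}$, and $m=\Theta(\ln T/\ln\ln T)$. □
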